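# An Elementary Convergence Proof for Dual-Primal Domain Decomposition in Discrete Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The model of Rudin *et al.* [15] restores a noisy image $f$ on a domain $\Omega$ by solving

$$\min_{u\in BV(\Omega)}\left\{\frac{\lambda}{2}\int_\Omega (u-f)^2\,dx+\int_\Omega|\nabla u|\right\},\qquad \lambda>0. \tag{1}$$

For large images one would like to work on one subdomain at a time. However, the total variation couples neighboring subdomains nonsmoothly, and direct block minimization may miss the minimizer [11].

Hintermüller and Langer [9] and Lee and Nam [10, 11] obtained convergent nonoverlapping methods by decomposing the dual problem. The block Gauss-Seidel and relaxed block Jacobi algorithms of [10] solve only small denoising problems, but their convergence is proved through Chambolle's duality [4] and limits of subsequences of dual vector fields. Rates for the dual energy of such block methods are given in [5, 12], and recent general estimates in [14]. The Gauss-Seidel algorithm is also an instance of Dykstra's method [3] in its proximal form, which was analyzed by Han [8], Bauschke and Combettes [2], and Pang [13].

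In this paper, we prove both convergence theorems of [10] by expanding squares and using the triangle inequality. The setting is the one in [10]: the discrete form of (1), two subdomains, and exact local solutions. For the main theorem, on the Gauss-Seidel algorithm, we follow the jump between the two local solutions on the interface. The jumps are square summable, and each jump bounds the current error. The proof needs no duality theorem, dual solution, fixed point or subsequence. Its closest predecessor is the argument of Gaffke and Mathar [7], as extended in [13]. Section 4 explains what is taken from that argument and what is removed.

## 2 Preliminaries

Let $\Omega=\{1,\dots,N\}^2$, and let $V$ be the space of real functions on $\Omega$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The discrete gradient is

$$(\nabla u)_{ij}=(u_{i+1,j}-u_{ij},\ u_{i,j+1}-u_{ij}),$$

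where a difference involving a point outside $\Omega$ is replaced by zero.

Fix $1\le N_1\le N$. The subdomains and their interface are

$$\Omega_1=\{(i,j)\in\Omega: j\le N_1\},\qquad \Omega_2=\{(i,j)\in\Omega: j\ge N_1\},\qquad \Gamma=\Omega_1\cap\Omega_2 .$$

For $s=1,2$, let $\chi_s$ be the characteristic function of $\Omega_s$, and let $V_s\subset V$ consist of the functions vanishing outside $\Omega_s$. We split the total variation, divided by $\lambda$, into the seminorms

$$J_1(u)=\frac1\lambda\sum_{\Omega_1\setminus\Gamma}|\nabla u|,\qquad J_2(u)=\frac1\lambda\sum_{\Omega_2}|\nabla u|.$$

The value $J_s(u)$ depends only on the restriction of $u$ to $\Omega_s$. If $d\in V_2$, the only gradients in $J_1(d)$ that can be nonzero are $(\nabla d)_{i,N_1-1}=(0,d_{i,N_1})$. Hence

$$J_1(d)\le\frac1\lambda\sum_\Gamma|d|\qquad\text{for } d\in V_2. \tag{2}$$

We also write

$$K_s=\{v\in V_s:\ \langle v,w\rangle\le J_s(w)\ \text{ for all } w\in V\}.$$

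This set is convex and contains $0$.

## 3 Convergence of the Algorithms

Given $f\in V$, the discrete form of (1), divided by $\lambda$, is

$$\min_{w\in V}E(w),\qquad E(w)=\frac12\|w-f\|^2+J_1(w)+J_2(w). \tag{3}$$

Its solution is denoted by $\bar u$. The local problem with data $g\in V_s$ has the solution

$$T_s(g)=\arg\min_{w\in V_s}\left\{\frac12\|w-g\|^2+J_s(w)\right\}.$$

These minimizers exist and are unique, since the functionals are continuous, coercive and strictly convex. The local problems are those of [10], whose local gradients agree with $\nabla$ at the points summed over in $J_s$.

We begin with two elementary facts. The first is the usual first variation of a local problem.

**Proposition 1.** *Let $g\in V_s$, $z=T_s(g)$ and $v=g-z$. Then $v\in K_s$, and $\langle v,y\rangle=J_s(y)$ for every $y\in V$ that equals $z$ on $\Omega_s$.*

*Proof.* For $w\in V_s$ and $0<t<1$, comparing $z$ with $z+tw$ gives

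$$\langle v,w\rangle\le\frac{J_s(z+tw)-J_s(z)}{t}+\frac t2\|w\|^2 .$$

The quotient is at most $J_s(w)$, and it equals $-J_s(z)$ when $w=-z$. Letting $t\to0$, we get $\langle v,w\rangle\le J_s(w)$ on $V_s$, with equality at $w=z$. Neither side depends on values outside $\Omega_s$, so both claims follow. $\square$

**Proposition 2.** *Let $v_1\in K_1$, $v_2\in K_2$ and $u=f-v_1-v_2$. For all $y_1,y_2\in V$,*

$$\frac12\|u-\bar u\|^2\le\sum_s\Big(J_s(y_s)-\langle v_s,y_s\rangle+2J_s(u-y_s)\Big).$$

*Proof.* The function $G_s(w)=J_s(w)-\langle v_s,w\rangle$ is subadditive and satisfies $0\le G_s\le 2J_s$. Completing the square, we have

$$E(w)=\frac12\|w-u\|^2+\sum_sG_s(w)+\frac12\big(\|f\|^2-\|u\|^2\big).$$

Thus $E(\bar u)\le E(u)$ implies $\frac12\|\bar u-u\|^2\le\sum_sG_s(u)$. Finally, $G_s(u)\le G_s(y_s)+2J_s(u-y_s)$. $\square$

We now state the sequential algorithm of [10], writing $v_s^{(n)}$ for the local residuals.

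**Algorithm: Block Gauss-Seidel**

Set $v_1^{(0)}=v_2^{(0)}=0$ and $u^{(0)}=f$. For $n=1,2,\dots$, compute

$$\begin{aligned}
f_1^{(n)}&=\chi_1\,(f-v_2^{(n-1)}), & u_1^{(n)}&=T_1(f_1^{(n)}), & v_1^{(n)}&=f_1^{(n)}-u_1^{(n)},\\
f_2^{(n)}&=\chi_2\,(f-v_1^{(n)}), & u_2^{(n)}&=T_2(f_2^{(n)}), & v_2^{(n)}&=f_2^{(n)}-u_2^{(n)},\\
u^{(n)}&=f-v_1^{(n)}-v_2^{(n)}.
\end{aligned}$$

**Theorem 1.** *For every $f\in V$ and $\lambda>0$, the block Gauss-Seidel iterates $u^{(n)}$ converge to the solution $\bar u$ of* (3). *More precisely,*

$$\sum_{n=1}^\infty\sum_\Gamma\big|u_2^{(n)}-u_1^{(n)}\big|^2\le\|f\|^2 \tag{4}$$

*and, for every $n\ge1$,*

$$\|u^{(n)}-\bar u\|^2\le\frac4\lambda\sum_\Gamma\big|u_2^{(n)}-u_1^{(n)}\big|. \tag{5}$$

*Proof.* Fix $n\ge 1$. Let $y=f-v_1^{(n)}-v_2^{(n-1)}$ be the image halfway through the $n$th iteration, and let $d=u^{(n)}-y\in V_2$. By construction, $y=u_1^{(n)}$ on $\Omega_1$ and $u^{(n)}=u_2^{(n)}$ on $\Omega_2$. In particular, $d=u_2^{(n)}-u_1^{(n)}$ on $\Gamma$. By Proposition 1, every $v_s^{(m)}$ lies in $K_s$, and

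$$\langle v_1^{(n)},y\rangle=J_1(y),\qquad \langle v_2^{(n)},u^{(n)}\rangle=J_2(u^{(n)}). \tag{6}$$

Consequently,

$$\begin{aligned}
\langle u^{(n-1)}-y,\ y\rangle&=\langle v_1^{(n)}-v_1^{(n-1)},\ y\rangle\ge0,\\
\langle y-u^{(n)},\ u^{(n)}\rangle&=\langle v_2^{(n)}-v_2^{(n-1)},\ u^{(n)}\rangle\ge0 .
\end{aligned}$$

Expanding squares gives

$$\|u^{(n-1)}\|^2\ge\|y\|^2\ge\|u^{(n)}\|^2+\|d\|^2,$$

and summing over $n$ proves (4).

Next, take $y_1=y$ and $y_2=u^{(n)}$ in Proposition 2. By (6), it reads $\frac12\|u^{(n)}-\bar u\|^2\le2J_1(d)$, and (2) gives (5). Since $\Gamma$ is finite, (4) shows that the right side of (5) tends to zero. $\square$

The same two propositions apply to the parallel algorithm of [10].

**Algorithm: Relaxed Block Jacobi**

Set $v_1^{(0)}=v_2^{(0)}=0$ and $u^{(0)}=f$. For $n=0,1,\dots$, compute, for $s=1,2$,

$$\begin{aligned}
f_s^{(n+1)}&=\chi_s\,(f-v_{3-s}^{(n)}), & \tilde u_s^{(n+1)}&=T_s(f_s^{(n+1)}),\\
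\tilde v_s^{(n+1)}&=f_s^{(n+1)}-\tilde u_s^{(n+1)}, & v_s^{(n+1)}&=\tfrac12\big(v_s^{(n)}+\tilde v_s^{(n+1)}\big),
\end{aligned}$$

and put $u^{(n+1)}=f-v_1^{(n+1)}-v_2^{(n+1)}$.

**Theorem 2.** *For every $f\in V$ and $\lambda>0$, the relaxed block Jacobi iterates $u^{(n)}$ converge to the solution $\bar u$ of* (3).

*Proof.* Proposition 1 and the convexity of $K_s$ give $v_s^{(n)}\in K_s$ for all $n$. Suppressing the dependence on $n$, let $d_s=\tilde v_s^{(n+1)}-v_s^{(n)}$ and $y_s=u^{(n)}-d_s$. Then $y_s=\tilde u_s^{(n+1)}$ on $\Omega_s$, so Proposition 1 yields

$$a_s:=\langle d_s,y_s\rangle=J_s(y_s)-\langle v_s^{(n)},y_s\rangle\ge0 .$$

We have $\|u^{(n)}\|^2=\|y_s\|^2+2a_s+\|d_s\|^2$ and $u^{(n+1)}=\frac12(y_1+y_2)$. By the convexity of the squared norm,

$$\|u^{(n)}\|^2-\|u^{(n+1)}\|^2\ge\frac12\sum_s\big(2a_s+\|d_s\|^2\big). \tag{7}$$

Summing over $n$ shows that $a_s\to0$ and $d_s\to0$. Proposition 2 now gives

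$$\frac12\|u^{(n)}-\bar u\|^2\le\sum_s\big(a_s+2J_s(d_s)\big)\to0. \qquad\square$$

*Remark.* The convergence proofs extend to $M$ subdomains. Partition $\Omega$ into $\omega_1,\dots,\omega_M$, put $J_s(u)=\frac1\lambda\sum_{\omega_s}|\nabla u|$, and let $\Omega_s$ consist of $\omega_s$ and its forward neighbors in $\Omega$. The local data become $\chi_s(f-\sum_{r\ne s}v_r)$, and both propositions hold with the same proofs.

For the Gauss-Seidel algorithm, let $y_s$ be the value of $f-\sum_rv_r$ after the $s$th local step of iteration $n$, with $y_0=u^{(n-1)}$ and $y_M=u^{(n)}$. As above, $\langle v_s^{(n)},y_s\rangle=J_s(y_s)$ and $\langle y_{s-1}-y_s,y_s\rangle\ge0$. Therefore

$$\sum_s\|y_{s-1}-y_s\|^2\le\|u^{(n-1)}\|^2-\|u^{(n)}\|^2\to0,$$

and Proposition 2 gives $\|u^{(n)}-\bar u\|^2\le4\sum_sJ_s(y_M-y_s)\to0$.

For the Jacobi algorithm, use the update $v_s^{(n+1)}=v_s^{(n)}+d_s/M$. Then $u^{(n+1)}=\frac1M\sum_sy_s$, and the factor $\frac12$ in (7) becomes $\frac1M$.

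## 4 Comparison with Earlier Proofs

The convergence assertions are due to Lee and Nam [10]. Their proof of Theorem 1 quotes the duality and the nonlinear optimality condition of [4], attaches dual fields to all local solutions, and extracts convergent subsequences. It then shows that the limits from consecutive iterations have the same divergence, and assembles the global optimality condition from the local ones. Of these steps, we retain only the decrease of $\|u^{(n)}\|$, which is their monotonicity of the dual energy.

The shortest other route known to us uses alternating projections [1, 6]; see [2] for the proximal version. One identifies each new residual with the projection of $f-v_{3-s}$ onto $K_s$. One then obtains a fixed pair $(\bar v_1,\bar v_2)$ with $\bar u=f-\bar v_1-\bar v_2$, either from dual attainment and strong duality or from the subdifferential sum rule. Firm nonexpansiveness finally gives a telescoping estimate for the distance to this pair. That last estimate is short, but it depends on the preceding results and uses that there are exactly two blocks. Our proof never splits $f-\bar u$, and the only property of $\bar u$ it uses is $E(\bar u)\le E(u^{(n)})$. The analyses in [5, 12] also compare the iterates with a dual solution, and they yield rates, which we do not pursue.

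Summing squared steps is a device of Boyle and Dykstra [3] and Gaffke and Mathar [7]. The completed square in Proposition 2 is the weak duality estimate of [7], written for seminorms; compare [13, (2.15)]. Those works allow constraint sets, so their residuals can be unbounded. They control the remaining cross terms along a selected subsequence, identify its limit, and then return to the full sequence (see [13, Theorem 2.10]). Here the bound $G_s\le2J_s$ and the interface inequality (2) replace that whole stage. They also give the error bound (5), which can be evaluated from interface values alone.

## References

[1] H.H. Bauschke and J.M. Borwein. Dykstra's alternating projection algorithm for two sets. *J. Approx. Theory*, 79:418–443, 1994.

[2] H.H. Bauschke and P.L. Combettes. A Dykstra-like algorithm for two monotone operators. *Pac. J. Optim.*, 4:383–391, 2008.

[3] J.P. Boyle and R.L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statist. 37, pages 28–47. Springer, 1986.

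[4] A. Chambolle. An algorithm for total variation minimization and applications. *J. Math. Imaging Vision*, 20:89–97, 2004.

[5] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 1:29–54, 2015.

[6] W. Cheney and A.A. Goldstein. Proximity maps for convex sets. *Proc. Amer. Math. Soc.*, 10:448–450, 1959.

[7] N. Gaffke and R. Mathar. A cyclic projection algorithm via duality. *Metrika*, 36:29–54, 1989.

[8] S.-P. Han. A decomposition method and its application to convex programming. *Math. Oper. Res.*, 14:237–248, 1989.

[9] M. Hintermüller and A. Langer. Non-overlapping domain decomposition methods for dual total variation based image denoising. *J. Sci. Comput.*, 62:456–481, 2015.

[10] C.-O. Lee and C. Nam. Dual-primal domain decomposition methods for the total variation minimization. In *Domain Decomposition Methods in Science and Engineering XXIII*. Springer, 2017.

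[11] C.-O. Lee and C. Nam. Primal domain decomposition methods for the total variation minimization, based on dual decomposition. *SIAM J. Sci. Comput.*, 39:B403–B423, 2017.

[12] C.-O. Lee and J. Park. Fast nonoverlapping block Jacobi method for the dual Rudin–Osher–Fatemi model. arXiv:1908.01327, 2019.

[13] C.H.J. Pang. Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions. arXiv:1709.09499, 2017.

[14] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.

[15] L.I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Phys. D*, 60:259–268, 1992.
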